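# Online Submodular Minimization on Arbitrary Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study full-information online learning when the decisions form a lattice, possibly infinite and non-distributive, and the costs are submodular with values in $[0,1]$. We show that sublinear worst-case regret is possible exactly when the lattice has finite height. On every lattice of height $n$ we obtain regret $O(\sqrt{nT\log(n+1)})$ once the horizon $T$ exceeds a threshold exponential in $n$. Over such horizons, the Boolean lattice is therefore the hardest lattice of its height, up to a logarithmic factor. For geometric lattices, including the subspaces of an $n$-dimensional space over any field, we show that the minimax regret is $\Theta(\sqrt{nT})$ for all $T\ge n$. These bounds use at most two offline submodular minimizations per round.

**Keywords:** submodular optimization, lattices, online learning, regret minimization

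## 1. Introduction

An online learner makes a sequence of decisions, each before its cost is known, and is judged by its *regret* against the best fixed decision. A basic goal of the theory is to identify the structure that makes small regret possible on very large decision spaces. Hazan and Kale (2012) showed that submodularity is such a structure. For submodular costs on the subsets of an $n$-element set, they gave an efficient algorithm with the optimal regret $O(\sqrt{nT})$ over $T$ rounds. They also gave a combinatorial algorithm with regret $O(n\sqrt T)$ that extends to distributive lattices.

Submodularity makes sense in any lattice. For example, consider a coded cache that stores a subspace $U$ of a vector space $\mathbb K^n$. In each round it pays rent for every stored dimension, and a penalty if a requested vector $v_t$ cannot be computed from its contents:
$$f_t(U)=\beta_t\,\mathbf 1[v_t\notin U]+\beta'_t\,\frac{\dim U}{n},\qquad \beta_t,\beta_t'\ge0,\quad \beta_t+\beta_t'\le1. \tag{1}$$
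This cost is submodular with respect to intersection and sum of subspaces. Similar costs arise when the decisions are partitions, flats of a matroid, or subgroups of a group.

The usual routes to a regret bound are closed here. There may be infinitely many decisions, with no coordinates to perturb and no cube on which to run gradient descent. Even uniform convergence fails. On the subspaces of $\mathbb R^2$, every nonnegative function that vanishes at $\{0\}$ and at $\mathbb R^2$ is submodular, so the lines form infinitely many experts with arbitrary costs.

We show that submodularity alone suffices, provided the *height* $n$ of the lattice, the length of its longest chain, is finite. If the height is infinite, every algorithm has linear worst-case regret.

Our first algorithm follows the leader after adding a random multiple of a rank function. Its regret is $O(\sqrt T)$ on each lattice of finite height, and it is optimal up to an absolute constant on each geometric lattice. On a general lattice, however, the coefficient of $\sqrt T$ in its bound is exponential in $n$.

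Our main result reduces that coefficient to $O(\sqrt{n\log(n+1)})$ on every lattice, for horizons $T\ge 2^{64(n+1)}$. The proof rests on a dichotomy for cost sequences. Either frequent restarts beat every fixed decision, or the costs of the competitive decisions are nearly linear combinations of the costs along a single chain. The chain is built backwards in time, so the learner cannot know it. We show that randomly reweighting the past exploits it anyway.

We do not know whether the exponential threshold on $T$ is necessary. If the costs arrive in random order, we prove regret $O(n\sqrt T)$ on every lattice of height $n$, with no threshold.

### 1.1 Related Work

On a finite lattice $L$, exponential weights gives regret $O(\sqrt{T\log|L|})$. For subspaces of $\mathbb F_q^n$ this is $O(n\sqrt{T\log q})$, and over an infinite field it gives nothing. Offline minimization on non-distributive lattices is studied by Krokhin and Larose (2008) and Fujishige et al. (2022), and in the recent preprint arXiv:2612.47210.

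The closest earlier work concerns *modular* lattices. There the Lovász extension is convex on a nonpositively curved space (Hirai, 2018; Chalopin et al., 2020), and Hamada and Hirai (2021) minimize it by incremental proximal steps. That method should also yield regret bounds in the modular case. Our arguments need no modularity and use no metric.

Both of our main algorithms follow the perturbed leader (Hannan, 1957; Kalai and Vempala, 2005). The first uses the monotonicity argument of Topkis (1978). On subsets, it amounts to rounding a regularized minimizer of the Lovász extension (see Bach, 2013). The second reweights past costs, in the spirit of van Erven et al. (2014), and its analysis starts from the smoothing viewpoint of Abernethy et al. (2014). Hazan et al. (2016) and Koren and Livni (2017) study experts whose cost matrix has low rank. Our cost matrix has unbounded rank, so the relevant linear structure has to be derived.

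Our random-order bound is a stability argument (Shalev-Shwartz et al., 2010) for a variant of the closure algorithm (see Helmbold et al., 1990). Sakaue and Yoshida (2026) study random order for submodular set functions.

## 2. Preliminaries and Problem Statement

We first fix terminology, then state the results and collect the lattice facts behind them.

### 2.1 Submodular Functions on Lattices

A *lattice* $L$ is a partially ordered set in which any $x,y$ have a greatest lower bound $x\wedge y$ and a least upper bound $x\vee y$. A function $f:L\to\mathbb R$ is *submodular* if
$$f(x)+f(y)\ \ge\ f(x\wedge y)+f(x\vee y)\qquad\text{for all }x,y\in L.$$
For each $a\in L$, the functions $\mathbf 1[x\not\ge a]$ and $\mathbf 1[x\not\le a]$ are submodular.

A *chain* $c_0<\dots<c_k$ has length $k$, and the *height* of $L$ is the supremum of these lengths. Unless stated otherwise, $L$ has finite height $n\ge1$. It then has a least element $\bot$ and a greatest element $\top$. We write $h(x)$ for the length of a longest chain from $\bot$ to $x$. Elements with $h(x)=1$ are *atoms*.

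The lattice is *semimodular* if all maximal chains have the same length and $h$ is submodular. This includes modular and distributive lattices. It is *geometric* if, in addition, every element is a join of atoms. Subsets, partitions, subspaces and matroid flats form geometric lattices.

### 2.2 Online Submodular Minimization on a Lattice

The learner knows $L$ and $T$. In round $t$ it picks $x_t\in L$, pays $f_t(x_t)$, and then receives the whole submodular function $f_t:L\to[0,1]$. With $F_t=f_1+\dots+f_t$, we set
$$\mathrm{Regret}_T=\sum_{t=1}^Tf_t(x_t)-\min_{x\in L}F_T(x).$$
The minimum exists by Lemma 5 below. We bound the expected regret for every fixed sequence of costs. We count computation in offline submodular minimizations, and do not claim that these take polynomial time on every lattice. All constants in $O(\cdot)$ are absolute.

### 2.3 Statement of Main Results

**Theorem 1** *For every lattice of height $n$ and every $T\ge2^{64(n+1)}$, there is a randomized algorithm, using two offline submodular minimizations per round, with*
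$$\mathbf E[\mathrm{Regret}_T]=O\big(\sqrt{nT\log(n+1)}\big).$$
*In particular, regret $O(\sqrt{nT\log(n+1)})+2^{O(n)}$ is attainable for all $T$.*

**Theorem 2** *For every lattice of height $n$ and every $T$, there is a randomized algorithm, using one offline submodular minimization per round, with expected regret at most $\sqrt{6n2^nT}$. The bound improves to $n\sqrt{6T}$ on semimodular lattices and to $\sqrt{6nT}$ on geometric lattices.*

**Theorem 3** *On every lattice of height $n$, if a fixed list of $T$ submodular costs arrives in uniformly random order, expected regret at most $8n\sqrt T$ is attainable.*

The next result shows that finite height is necessary, and that the dependence on $n$ in Theorem 1 is nearly optimal.

**Theorem 4** *On a lattice of infinite height, every algorithm has worst-case expected regret at least $T/2$. On a geometric lattice of height $n\le T$, every algorithm has worst-case expected regret at least $\sqrt{nT}/4$.*

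### 2.4 Substitutes for the Lovász Extension

We repeatedly use that a nonnegative submodular function $A$ satisfies
$$A(x\wedge y)\le A(x)+A(y),\qquad A(x\vee y)\le A(x)+A(y). \tag{2}$$

**Lemma 5** *Let $F$ be bounded and submodular. For $u>0$, let $z_F(u)$ be the meet of all $y$ with $F(y)\le\inf F+u$. Then $F(z_F(u))\le\inf F+(n+1)u$. Moreover, $F$ has a least minimizer.*

**Proof** The meet of a nonempty set is the meet of at most $n+1$ of its members, obtained by adding members while the meet strictly decreases. The first claim follows by applying (2) to $F-\inf F$. As $u$ decreases to zero, $z_F(u)$ can only move up, so it is eventually constant. Its final value is a minimizer and lies below every minimizer. ■

Our first substitute plays the role of a regularizer.

**Definition 6** *A* **pseudo-rank** *of range $R$ is a submodular function $\rho:L\to[0,R]$ such that $\rho(y)\ge\rho(x)+1$ whenever $x<y$.*

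On a semimodular lattice, $h$ is a pseudo-rank of range $n$.

**Lemma 7** *The function $\rho_0(x)=2^n-2^{n-h(x)}$ is a pseudo-rank of range $2^n$. If $x,y$ are incomparable, then*
$$\rho_0(x)+\rho_0(y)\ \ge\ \rho_0(x\wedge y)+\rho_0(x\vee y)+1.$$

**Proof** The function is integer-valued and strictly increasing. For comparable elements, the submodular inequality is an equality. For incomparable elements, $h(x\wedge y)<\min\{h(x),h(y)\}$, and hence $2^{n-h(x\wedge y)}\ge2^{n-h(x)}+2^{n-h(y)}$. Add to this the inequality $2^{n-h(x\vee y)}\ge1$. ■

Our second substitute plays the role of a subgradient. It is a lattice form of the greedy inequality of Edmonds (1970).

**Definition 8** *A chain $c_0<\dots<c_k$* **absorbs** *$y$ if $c_0\le y\le c_k$ and $(y\wedge c_i)\vee c_{i-1}\in\{c_{i-1},c_i\}$ for $i=1,\dots,k$.*

If $y$ is not absorbed, then one of $y\wedge c_0$, $y\vee c_k$ and the elements $(y\wedge c_i)\vee c_{i-1}$ can be inserted to make a longer chain.

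**Lemma 9** *If a chain $C$ absorbs $y$, there is a vector $w\in\{-1,0,1\}^C$, with entries summing to $1$, such that every submodular $f$ satisfies*
$$f(y)\ \ge\ \sum_{c\in C}w(c)f(c).$$

**Proof** Submodularity for the pair $y\wedge c_i$ and $c_{i-1}$ gives
$$f(y\wedge c_i)-f(y\wedge c_{i-1})\ \ge\ f\big((y\wedge c_i)\vee c_{i-1}\big)-f(c_{i-1}).$$
Let $J=\{i:(y\wedge c_i)\vee c_{i-1}=c_i\}$. Summing over $i$ yields
$$f(y)\ \ge\ f(c_0)+\sum_{i\in J}\big(f(c_i)-f(c_{i-1})\big).$$
The coefficients on the right define $w$. ■

## 3. Bounds for All Horizons

This section proves Theorems 2, 3 and 4.

### 3.1 A Rank-Perturbed Algorithm

The algorithm needs only one random number per round.

> **Algorithm 1** Rank-Perturbed Leader
>
> Input: a pseudo-rank $\rho$ and a parameter $\Lambda>0$. In each round $t$:
> 1. Draw $\lambda$ uniformly from $[0,\Lambda]$.
> 2. Play $x_t(\lambda)$, the least minimizer of $F_{t-1}+\lambda\rho$.

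Define the *descent* of $f$ as the supremum of $\sum_i\max\{f(c_{i-1})-f(c_i),0\}$ over all chains $c_0<\dots<c_k$. A function with values in $[0,1]$ has descent at most $n$.

**Theorem 10** *Suppose that $\rho$ has range $R$ and that every cost has descent at most $V$. With $\Lambda=\sqrt{2(2V+1)T/R}$, Algorithm 1 satisfies*
$$\mathbf E[\mathrm{Regret}_T]\le\sqrt{2R(2V+1)T}.$$

**Proof** For each $\lambda$, we have $f_t(x_{t+1}(\lambda))\le\min(F_t+\lambda\rho)-\min(F_{t-1}+\lambda\rho)$. Summing over $t$ gives
$$\sum_{t=1}^Tf_t(x_{t+1}(\lambda))\le\min F_T+\lambda R. \tag{3}$$
To compare consecutive leaders, we show that they interlace.

**Lemma 11** *For $\lambda\ge0$, we have $x_t(\lambda+1)\le x_{t+1}(\lambda)$ and $x_{t+1}(\lambda+1)\le x_t(\lambda)$.*

**Proof** Let $G,G'$ be submodular with least minimizers $x,y$, and suppose that $G'-G$ is nondecreasing. Then
$$G(x\wedge y)\le G(y)+G(x)-G(x\vee y)\le G(y).$$
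Hence $G'(x\wedge y)\le G'(y)$, which forces $y\le x$. Both claims follow, because $\rho-f_t$ and $\rho+f_t$ are nondecreasing. ■

For each $u\in[0,2)$, the lemma gives
$$x_{t+1}(u)\ge x_t(u+1)\ge x_{t+1}(u+2)\ge x_t(u+3)\ge\cdots.$$
The sum of $f_t(x_t(\lambda+1))-f_t(x_{t+1}(\lambda))$ over $\lambda\in\{u,u+2,\dots\}\cap[0,\Lambda]$ is therefore at most $V$. Integrating over $u$,
$$\int_0^\Lambda\big[f_t(x_t(\lambda+1))-f_t(x_{t+1}(\lambda))\big]\,d\lambda\le2V.$$
Since $f_t$ takes values in $[0,1]$, we also have $\int_0^\Lambda[f_t(x_t(\lambda))-f_t(x_t(\lambda+1))]\,d\lambda\le1$. Together with (3), these bound the expected regret by $\Lambda R/2+(2V+1)T/\Lambda$. Substituting $\Lambda$ finishes the proof. ■

The next lemma is proved in the appendix.

**Lemma 12** *On a geometric lattice, every submodular $f:L\to[0,1]$ has descent at most $1$.*

Theorem 2 follows by taking $(\rho,V)$ to be $(\rho_0,n)$, $(h,n)$ and $(h,1)$, respectively.

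For the costs (1), each round takes polynomially many arithmetic operations. Up to a constant, the objective is $c\dim U-\sum_{s<t}\beta_s\mathbf 1[v_s\in U]$ for some $c>0$. Its least minimizer is spanned by the vectors in the least minimizer of the submodular set function $S\mapsto c\,\mathrm{rank}\{v_s:s\in S\}-\sum_{s\in S}\beta_s$. That set can be found by the algorithm of Iwata et al. (2001).

### 3.2 Costs in Random Order

**Proof [Theorem 3]** Write $z_t=z_{F_t}$, in the notation of Lemma 5. In round $t$, draw $u$ uniformly from $(0,\sqrt t]$ and play $z_{t-1}(u)$.

Adding $f_t$ changes the suboptimality of each element by at most $1$. For $u>1$, it follows that
$$z_{t-1}(u+1)\le z_t(u)\le z_{t-1}(u-1).$$
The monotone function $z_{t-1}$ has at most $n$ jumps. Hence $z_t(u)\ne z_{t-1}(u)$ with probability at most $(2n+1)/\sqrt t$.

Given the unordered list of the first $t$ costs, $f_t$ is a uniformly random member of it, while $z_t$ is fixed. By Lemma 5,
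$$\mathbf E f_t(z_t(u))=\frac{\mathbf EF_t(z_t(u))}{t}\le\frac{\mathbf E\min F_t}{t}+\frac{n+1}{2\sqrt t}\le\frac{\min F_T}{T}+\frac{n+1}{2\sqrt t}.$$
The expected regret is thus at most $\sum_t(5n+3)/(2\sqrt t)\le8n\sqrt T$. ■

### 3.3 Lower Bounds on Regret

Both bounds adapt standard constructions, the second from Hazan and Kale (2012).

**Proof [Theorem 4]** For $a\not\le b$, a *test* on $(a,b)$ is the random cost that equals $\mathbf 1[x\not\ge a]$ or $\mathbf 1[x\not\le b]$ according to a fair coin. No element avoids both costs, so every decision has expected cost at least $1/2$.

If the height is infinite, start with a chain of $2^T$ elements. In each round, let $b$ be the top of its lower half and $a$ the bottom of its upper half. Apply the test and keep the half with cost zero. One element has total cost zero, while the learner pays at least $T/2$ in expectation.

In a geometric lattice, choose atoms $a_1,\dots,a_n$ with join $\top$, and let $b_i=\bigvee_{j\ne i}a_j$. Since $h(b_i)\le n-1$, we have $a_i\not\le b_i$. Cycle through independent tests on the pairs $(a_i,b_i)$.

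For any set $S$, the element $\bigvee_{i\in S}a_i$ lies above $a_i$ for $i\in S$ and below $b_i$ for $i\notin S$. The best element therefore pays at most the minority count for each pair. Let $X_i$ be the difference between the two counts for pair $i$. By Khintchine's inequality, the expected regret is at least
$$\frac12\sum_{i=1}^n\mathbf E|X_i|\ \ge\ \frac n2\sqrt{\frac{\lfloor T/n\rfloor}{2}}\ \ge\ \frac{\sqrt{nT}}4.$$
In both constructions, some outcome of the coins achieves the average. ■

## 4. Long Horizons

We now prove Theorem 1. Throughout this section,
$$d=n+1,\qquad T\ge2^{64d},\qquad \delta=2^{-4d},\qquad \varepsilon=\delta^2,\qquad b=2^{20d},\qquad \Lambda=2^{-n}\sqrt T.$$
Let $\nu$ be the probability density $\cos^2(\pi u/2)$ on $[-1,1]$.

> **Algorithm 2** Reweighted Leader
>
> In each round $t$:
> 1. Draw fresh independent samples $\gamma_1,\dots,\gamma_{t-1}$ and $\zeta_0,\dots,\zeta_n$ from $\nu$.
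> 2. Play the minimizer $x_t$ of
> $$\Psi_t(x)=\sum_{s<t}\Big(1+\frac{\gamma_s}2\Big)f_s(x)+10\Lambda\rho_0(x)+\Lambda\zeta_{h(x)}.$$

By Lemma 7, $\Psi_t$ is submodular. Its last two terms have size only $O(\sqrt T)$, and most of the stability will come from the weights $\gamma$.

Divide the rounds into consecutive blocks $B_1,\dots,B_m$ of length $b$, the last possibly shorter. Define
$$\mu_j=\min_x\sum_{t\in B_j}f_t(x),\qquad K_j=\sum_{t\in B_j}f_t-\mu_j,\qquad A_j=K_1+\dots+K_j.$$
The functions $K_j$ and $A_j$ are nonnegative and submodular, and $A_j\le A_{j+1}$. Call the cost sequence *steady* if
$$\min A_m=\min F_T-\sum_j\mu_j\le\varepsilon T.$$
Let *Restart* be the algorithm that runs Algorithm 1 afresh on every block, with pseudo-rank $\rho_0$, tuned for $V=n$ and horizon $b$.

**Lemma 13** *On a sequence that is not steady, Restart has negative expected regret.*

**Proof** By Theorem 10, its expected cost exceeds $\sum_j\mu_j$ by at most $(2T/b)\sqrt{6n2^nb}\le\varepsilon T$. ■

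**Theorem 14** *On a steady sequence, Algorithm 2 has expected regret $O(\sqrt{dT\log d})$.*

These two statements imply Theorem 1. Run Restart and Algorithm 2 in parallel, and choose between their proposals by exponential weights. With two experts this adds at most $\sqrt{(T/2)\ln2}$ to the regret (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). The rest of the section proves Theorem 14.

### 4.1 Stability of the Reweighted Leader

We use the Hellinger distance $\mathrm{Hel}(p,q)=\|\sqrt p-\sqrt q\|_2$. It satisfies $\|p-q\|_1\le2\,\mathrm{Hel}(p,q)$ and does not increase when the same map is applied to both variables. Its square is jointly convex and is subadditive over independent coordinates.

The derivative of $\sqrt\nu$ has $L_2$ norm $\pi/2$. Hence a vector $\xi$ of independent samples from $\nu$ satisfies, for every fixed vector $v$,
$$\mathrm{Hel}\big(\mathrm{law}(\xi),\mathrm{law}(\xi+v)\big)\le2\|v\|_2. \tag{4}$$

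Let $p_t$ be the law of $x_t$. For $\theta:L\to\mathbb R$ with $\|\theta\|_\infty\le\Lambda$, let $x_t[\theta]$ minimize $\Psi_t+\theta$. Write $\eta_t(\theta)$ for the Hellinger distance between its law and $p_t$. The function $\theta$ need not be submodular.

**Lemma 15** *The minimizer $x_t[\theta]$ exists and is almost surely unique. Moreover:*

1. *$\eta_t(\theta)\le2\sqrt d\,\|\theta\|_\infty/\Lambda$, and this also holds conditionally on $\gamma$.*
2. *If $\theta=\sum_{s<t}\alpha_sf_s$, then $\eta_t(\theta)\le4\|\alpha\|_2$.*

**Proof** Fix $\gamma$, and let $\Psi^0$ be $\Psi_t$ without its last term. By Lemma 7, incomparable elements satisfy $\Psi^0(x)+\Psi^0(y)\ge2\min\Psi^0+10\Lambda$. Thus
$$N=\{y:\Psi^0(y)<\min\Psi^0+5\Lambda\}$$
is a chain.

The remaining terms of $\Psi_t+\theta$ total at most $2\Lambda$ in absolute value. So the minimum is attained, and only at elements with $\Psi^0\le\min\Psi^0+4\Lambda$. The same chain $N$ therefore contains the minimizers for all nearby $\gamma$, and by compactness $x_t[\theta]$ takes finitely many values.

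The elements of $N$ have distinct heights, so they receive independent noise and ties have probability zero. On $N$, adding $\theta$ is the same as shifting $\zeta_{h(y)}$ by $\theta(y)/\Lambda$ for each $y\in N$. Now (4) gives the first claim conditionally on $\gamma$, and convexity removes the conditioning.

In the second claim, adding $\theta$ is the same as shifting $\gamma$ by $2\alpha$. Apply (4) again. ■

We measure the effect of $\theta$ by
$$D_t(\theta)=\mathbf E\big[(\Psi_t+\theta)(x_t)-\min(\Psi_t+\theta)\big].$$
This is a nonnegative convex function of $\theta$, with $D_t(0)=0$. We also write $\|\theta\|_t^2=\mathbf E[\theta(x_t)^2]$.

**Lemma 16** *For $\|\theta\|_\infty\le\Lambda$,*
$$D_t(\theta)\le\mathbf E\big[\theta(x_t)-\theta(x_t[\theta])\big]\le2\eta_t(\theta)\|\theta\|_t+\eta_t(\theta)^2\|\theta\|_\infty. \tag{5}$$
*Furthermore, Algorithm 2 satisfies*
$$\mathbf E[\mathrm{Regret}_T]\le11\sqrt T+\sum_{t=1}^TD_t(2f_t). \tag{6}$$

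**Proof** The first inequality in (5) holds because $\Psi_t(x_t)\le\Psi_t(x_t[\theta])$. The second follows from Cauchy–Schwarz and the identity
$$p-q=2\sqrt p\,(\sqrt p-\sqrt q)-(\sqrt p-\sqrt q)^2.$$

Let $\Phi_t=\mathbf E\min\Psi_t$. Then $\Phi_1\ge-\sqrt T$. The noise has mean zero, so evaluating $\Psi_t$ at a minimizer of $F_{t-1}$ gives
$$\Phi_t\le\min F_{t-1}+10\sqrt T. \tag{7}$$
The function $\Psi_{t+1}$ has the law of $\Psi_t+\omega f_t$, where $\omega\in[1/2,3/2]$ is independent with mean $1$. Therefore
$$\Phi_{t+1}-\Phi_t=\mathbf Ef_t(x_t)-\mathbf E_\omega D_t(\omega f_t)\ \ge\ \mathbf Ef_t(x_t)-D_t(2f_t),$$
by convexity of $D_t$. Summing over $t$ and using (7) proves (6). ■

The noise $\zeta$ alone gives some weak estimates, which we need before we can exploit $\gamma$.

**Lemma 17** *On every cost sequence, Algorithm 2 satisfies:*

1. *$\mathbf E[\mathrm{Regret}_T]\le\varepsilon T$.*
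2. *$\mathbf EF_{t-1}(x_t)\le\min F_{t-1}+\varepsilon T$ for all $t$.*
3. *$\|p_t-p_{t'}\|_1\le\varepsilon$ whenever $t,t'$ lie in the same block.*

**Proof** Put $\sigma=4\sqrt d/\Lambda\le2^{-30d}$. By Lemma 15, adding $\theta$ changes the law of the leader by at most $\sigma\|\theta\|_\infty$ in $\ell_1$, even conditionally on $\gamma$. Our parameters satisfy
$$11\sqrt T+4\sigma T\le\varepsilon T,\qquad \tfrac32b\sigma\le\varepsilon.$$
The first inequality in (5) gives $D_t(2f_t)\le4\sigma$, so (6) proves the first claim. The third follows from $\|p_{t+1}-p_t\|_1\le3\sigma/2$.

For the second claim, let $x'$ be the leader obtained by replacing $\gamma_s$ with zero. It is independent of $\gamma_s$, so $\mathbf E[\gamma_sf_s(x')]=0$. Comparing $x_t$ with $x'$ conditionally on $\gamma$ gives $|\mathbf E[\gamma_sf_s(x_t)]|\le\sigma$. Hence $\mathbf EF_{t-1}(x_t)\le\Phi_t+\Lambda+\sigma T$, and (7) finishes the proof. ■

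### 4.2 Steady Sequences Are Nearly Linear

From now on, fix a steady sequence. The objects below may depend on the entire sequence, since they appear only in the analysis. Define the *good sets*
$$G_j=\{y\in L:A_j(y)\le\delta T\}.$$
They are nonempty and decrease with $j$.

For $t\in B_j$, the function $A_j-F_{t-1}$ varies by at most $b\le\varepsilon T$ over $L$. By Lemma 17, $\mathbf EA_j(x_t)\le\min A_j+2\varepsilon T\le3\varepsilon T$. Markov's inequality gives
$$\Pr[x_t\notin G_j]\le3\delta\qquad(t\in B_j). \tag{8}$$

**Lemma 18** *There are chains $C_1\supseteq C_2\supseteq\dots\supseteq C_m$ such that $C_j$ absorbs every element of $G_j$, and $A_j(c)\le3^n\delta T$ for every $c\in C_j$.*

**Proof** Start with a chain consisting of one element of $G_m$, and process $j=m,m-1,\dots,1$. While some $y\in G_j$ is not absorbed, lengthen the chain as described after Definition 8. Let $C_j$ be the chain at the end of stage $j$. A chain has at most $n+1$ elements, so the process terminates.

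We claim that if the $k$-th element is inserted at stage $j$, then its $A_j$-value is at most $3^{k-1}\delta T$. This holds for $k=1$. Such a bound remains true at subsequent stages, because $A_j$ decreases as $j$ decreases. For $k\ge2$, the new element is formed from one $y\in G_j$ and at most two earlier elements. By (2), its value is at most $\delta T+2\cdot3^{k-2}\delta T\le3^{k-1}\delta T$. ■

Let $g_s=(f_s(c))_{c\in C_1}$, a vector with at most $d$ entries, all in $[0,1]$. For $y\in G_j$, let $w_j(y)$ be the vector that Lemma 9 gives for $C_j$, extended by zeros to $C_1$. Define the error
$$e_{s,j}(y)=f_s(y)-\langle g_s,w_j(y)\rangle\qquad(y\in G_j),$$
and set $e_{s,j}(y)=0$ outside $G_j$. Lemma 9 gives $0\le e_{s,j}\le d$. Because the errors have one sign, bounds on cumulative costs control their total magnitude.

**Lemma 19** *Let $\kappa=2d3^n\delta$. For every $t\in B_j$ and $y\in G_j$, we have $\sum_{s<t}e_{s,j}(y)\le\kappa T$. Moreover,*
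$$\sum_{j=1}^m\sum_{t\in B_j}\mathbf E\,e_{t,j}(x_t)\le\kappa T.$$

**Proof** The entries of $w_j(y)$ sum to $1$, so the constant $\mu_i$ cancels when we sum over a block $B_i$. For $y\in G_j$,
$$\sum_{s\in B_i}e_{s,j}(y)=K_i(y)-\sum_{c\in C_j}w_j(y)(c)K_i(c)\le K_i(y)+\sum_{c\in C_j}K_i(c). \tag{9}$$
The final bound holds trivially outside $G_j$ as well. For $y\in G_j$, summing (9) over $i\le j$ gives at most $\delta T+d3^n\delta T\le\kappa T$. This proves the first claim.

Let $q_j$ be the law of the first decision in block $j$. By the third part of Lemma 17 and (9), the sum in the second claim is at most
$$d\varepsilon T+\sum_j\mathbf E_{y\sim q_j}K_j(y)+\sum_j\sum_{c\in C_j}K_j(c).$$
By Lemma 17 and steadiness, the middle term is at most
$$\sum_t\mathbf Ef_t(x_t)+\varepsilon T-\sum_j\mu_j\le3\varepsilon T.$$
For the last term, let $j(c)$ be the largest $j$ with $c\in C_j$. Since the chains are nested, this term equals $\sum_{c\in C_1}A_{j(c)}(c)\le d3^n\delta T$. Finally, $(d+3)\varepsilon\le d3^n\delta$. ■

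We can now approximate each cost by a combination of earlier costs.

**Lemma 20** *Let $d\le\lambda\le T$ and $S=2d\ln(1+T/\lambda)$. There are vectors $\alpha_t\in\mathbb R^{t-1}$ such that the residuals $r_t=f_t-\sum_{s<t}\alpha_{t,s}f_s$ satisfy $\|r_t\|_\infty\le1+\sqrt{dT/\lambda}$ and*
$$\sum_t\|\alpha_t\|_2^2\le S,\qquad \sum_t\|r_t\|_\infty^2\le4ST,\qquad \sum_t\|r_t\|_t^2\le3dS(\lambda+3\kappa T).$$

**Proof** We use ridge regression. Put
$$\Sigma_t=\lambda I+\sum_{s<t}g_sg_s^\top,\qquad \ell_t=g_t^\top\Sigma_t^{-1}g_t,\qquad \alpha_{t,s}=g_s^\top\Sigma_t^{-1}g_t.$$
The vector $u_t=g_t-\sum_{s<t}\alpha_{t,s}g_s$ equals $\lambda\Sigma_t^{-1}g_t$, so
$$\|\alpha_t\|_2^2+\|u_t\|_2^2/\lambda=\ell_t\le d/\lambda\le1.$$
We have $\det\Sigma_{t+1}=(1+\ell_t)\det\Sigma_t$, and the diagonal entries of $\Sigma_{T+1}$ are at most $\lambda+T$. The usual determinant argument gives
$$\sum_t\ell_t\le2\sum_t\ln(1+\ell_t)=2\ln\frac{\det\Sigma_{T+1}}{\det\Sigma_1}\le S.$$
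Also, $\|r_t\|_\infty\le1+\|\alpha_t\|_1\le1+\sqrt{T\ell_t}$. Since $S\ge1$, this proves all claims but the last.

For $t\in B_j$ and $y\in G_j$,
$$r_t(y)=\langle u_t,w_j(y)\rangle+e_{t,j}(y)-\sum_{s<t}\alpha_{t,s}e_{s,j}(y).$$
Use Cauchy–Schwarz, the bounds $\|w_j(y)\|_2^2\le d$ and $e_{s,j}^2\le d\,e_{s,j}$, and the first part of Lemma 19. They give
$$r_t(y)^2\le3d\big(\lambda\ell_t+e_{t,j}(y)+\kappa T\ell_t\big).$$
Take expectations at $y=x_t$, using (8) outside $G_j$, and sum over $t$. The second part of Lemma 19 yields
$$\sum_t\|r_t\|_t^2\le3d(\lambda S+\kappa T+\kappa TS)+12\delta ST\le3dS(\lambda+3\kappa T).\qquad■$$

### 4.3 The Regret Bound

**Proof [Theorem 14]** Apply Lemma 20 at two scales, $\lambda'=T/d^3$ and $\lambda''=\delta T$. Denote the residuals by $r'_t$ and $r''_t$. The corresponding values of $S$ are $S'=O(d\log d)$ and $S''=O(d^2)$. Since $\delta\le\kappa=O(d(3/16)^n)$, we obtain
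$$\sum_t\|r'_t\|_t^2=O\Big(\frac{T\log d}{d}\Big),\qquad \sum_t\|r''_t\|_t^2=O\big(d^4(3/16)^nT\big). \tag{10}$$

Split each cost into three parts:
$$f_t=\theta_t^1+\theta_t^2+\theta_t^3,\qquad \theta^1_t=f_t-r'_t,\quad \theta_t^2=r'_t-r''_t,\quad \theta_t^3=r''_t.$$
Each part has supremum norm at most $2+2\sqrt{d/\delta}\le2^{4d}\le\Lambda/6$. By convexity,
$$D_t(2f_t)\le\frac13\sum_{i=1}^3D_t(6\theta_t^i).$$
Let $X_i=\sum_t\eta_t(6\theta_t^i)^2$ and $Y_i=\sum_t\|\theta^i_t\|_t^2$. By (5) and Cauchy–Schwarz,
$$\sum_tD_t(6\theta^i_t)\le12\sqrt{X_iY_i}+6\cdot2^{4d}X_i. \tag{11}$$

The first two parts are linear combinations of earlier costs, with coefficient vectors $\alpha_t'$ and $\alpha''_t-\alpha'_t$. The second claim of Lemma 15 gives $X_1=O(S')$ and $X_2=O(S'+S'')$. For the third part, the first claim gives $X_3=O(dS''T/\Lambda^2)$. Together with (10) and $\|f_t\|_t\le1$, we have:

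| $i$ | $X_i$ | $Y_i$ | $X_iY_i$ |
|---|---|---|---|
| 1 | $O(d\log d)$ | $O(T)$ | $O(dT\log d)$ |
| 2 | $O(d^2)$ | $O((T\log d)/d)$ | $O(dT\log d)$ |
| 3 | $O(d^34^n)$ | $O(d^4(3/16)^nT)$ | $O(d^7(3/4)^nT)=O(T)$ |

In all three cases $2^{4d}X_i=O(\sqrt T)$, because $\sqrt T\ge2^{32d}$. Thus (11) gives $\sum_tD_t(2f_t)=O(\sqrt{dT\log d})$, and (6) completes the proof. ■

Algorithms 1 and 2 use fresh randomness in each round, and the laws of their decisions depend only on past costs. Azuma's inequality therefore extends Theorems 1 and 2 to adversaries that observe past decisions. The bounds then hold with probability at least $1-\beta$, with an extra term $O(\sqrt{T\log(2/\beta)})$.

## 5. Conclusions and Open Questions

With full information, bounded submodular costs admit sublinear worst-case regret exactly on the lattices of finite height. For horizons exponentially long in the height, the optimal rate for subsets extends to all such lattices, up to a factor $O(\sqrt{\log(n+1)})$.

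Full information cannot be dropped. On the subspaces of $\mathbb R^2$, give cost $0$ to a uniformly random line, cost $1$ to the other lines, and cost $1/2$ to $\bot$ and $\top$. This function is submodular, and a bandit learner almost surely never finds the good line.

The main question we leave open is whether regret $\mathrm{poly}(n)\sqrt T$ is attainable on every lattice of height $n$ at every horizon. We have proved this only for semimodular lattices and for random order. We also do not know whether the logarithm in Theorem 1 is necessary.

## Appendix A. Proof of Lemma 12

The argument adapts the subgradient bound of Jegelka and Bilmes (2011), as presented by Hazan and Kale (2012).

**Proof** Refining a chain cannot reduce the total decrease of $f$ along it, so consider a maximal chain $\bot=c_0<\dots<c_n=\top$. Choose atoms $a_i\le c_i$ with $a_i\not\le c_{i-1}$. Then $c_i=c_{i-1}\vee a_i$.

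Set $y_0=\bot$. Let $y_i=y_{i-1}\vee a_i$ if $f(c_i)>f(c_{i-1})$, and let $y_i=y_{i-1}$ otherwise. By induction, $y_i\le c_i$.

In the first case, $h(y_i)\le h(y_{i-1})+1$ and $y_{i-1}\le y_i\wedge c_{i-1}<y_i$. Hence $y_i\wedge c_{i-1}=y_{i-1}$, while $y_i\vee c_{i-1}=c_i$. Submodularity gives
$$f(c_i)-f(c_{i-1})\le f(y_i)-f(y_{i-1}).$$
The total increase of $f$ along the chain is therefore at most $f(y_n)-f(\bot)$. The total decrease equals the total increase minus $f(\top)-f(\bot)$, so it is at most $f(y_n)-f(\top)\le1$. ■
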